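# Stacking Doubles the Compute Scaling Exponent of Deep Linear Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stacking grows a network by copying its trained layers. Agarwal, Awasthi, Kale and Zhao proposed that it works as a form of Nesterov acceleration. Their analysis freezes old layers and counts stages, so it leaves open whether copying saves any computation. We prove that it does, for linear transformers with one trainable gain per layer on in-context regression with power-law spectra of exponent $\alpha$. Repeatedly doubling the network and training all layers reaches loss $\tilde O(C^{-2\alpha})$ at total cost $C$, and this exponent is optimal. If new layers are initialized afresh, then under every growth schedule, including end-to-end training, gradient flow has loss $\tilde\Omega(C^{-\alpha})$. With momentum the loss is still $\tilde\Omega(C^{-4\alpha/3})$. The proof solves the nonconvex training dynamics at every depth: the residues of a function attached to the network all decay at exactly the same exponential rate.

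## 1 Introduction

A deep transformer is often cheaper to train if it starts out shallow. In *progressive stacking* [Gon+19], one trains a small model, places a copy of it on top of itself, trains the whole of the resulting model, and repeats. Variants of this procedure shorten language model pretraining [Red+23, Du+24]. The initialization matters: copied layers do better than random ones.

Agarwal, Awasthi, Kale and Zhao [AAKZ24] explained this by observing that a copied layer acts like momentum. They freeze the old layers, scale the copy by a momentum parameter, and model each stage as one functional gradient step. For additive ensembles this is Nesterov's method. For deep linear networks they prove an accelerated rate near the optimum.

That rate is measured in stages, and it concerns a model whose optimum can be represented by a single layer. The practical question is different. Suppose that depth is necessary, that all layers are trained, and that every layer is paid for at every step. Does copying then reduce the total computation? Could an optimizer with momentum provide the same saving?

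We answer both questions in a solvable model of in-context regression. Copying gives a quadratic speedup in total cost, and momentum cannot replace it.

| New layers | Training | Loss at cost $C$ |
|---|---|---|
| fresh, any growth schedule | gradient flow or descent | $\tilde\Omega(C^{-\alpha})$ |
| fresh, any growth schedule | momentum | $\tilde\Omega(C^{-4\alpha/3})$ |
| **copied** | **gradient flow** | $\tilde O(C^{-2\alpha})$ |
| arbitrary | arbitrary | $\Omega(C^{-2\alpha})$ |

The results are the following.

1. Stacking trains a network of depth $L$ to within a factor $1+1/L$ of its globally optimal loss at total cost $O(L\log L)$ (Theorem 3.1). This is the price of $O(\log L)$ units of training time for the final model.

2. Gradient flow on the untied network is exactly solvable (Lemma 3.2). Explicit residues decay as $e^{-2\alpha t}$, so the training time is bounded in terms of the logarithm of their initial size. Copying makes that size polynomial in the depth.

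3. Without copying, the same loss costs $\tilde\Omega(L^2)$ with gradient flow and $\tilde\Omega(L^{3/2})$ with momentum (Theorem 4.1). These bounds hold for all growth schedules and for a broad class of parametrizations.

4. The separation is not an artifact of continuous time. For a subfamily of the spectra that contains every exponent $\alpha$, the Hessian along the stacking trajectory is bounded independently of depth. An explicit method using one gradient per step then has total cost $O(L^{1+\delta})$ for any $\delta>0$ (Theorem 5.1).

The model is stylized. It has scalar gains and population gradients, and the upper bounds use Beta spectra and one particular smooth parametrization of the gains.

### 1.1 Related work

The closest work is [AAKZ24]. An earlier explanation of stacking [Red+23] assumes that blocks are few-shot learners. Chen et al. [CVDW26] study empirically how growth affects scaling exponents.

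Linear attention layers can implement gradient steps on the regression problem in their context [vO+23, ACDS23]. Training has been analyzed for looped models by Gatmiry et al. [Gat+24] and by Bordelon, Letey and Pehlevan [BLP25]. The latter reduce rotation-invariant tasks to a scalar gain and obtain the depth law $L^{-\alpha}$ when the layers have equal gains. We use their reduced model with a separate gain for each layer.

It is classical that Jacobi polynomials achieve $L^{-2\alpha}$ [Bra87], and [PLLG26] use them as a benchmark for linear attention. Takabe and Wadayama [TW20] observed that learned step sizes resemble Chebyshev steps. Our subject is the cost of finding such a solution by training.

The proof borrows Stieltjes' description of Jacobi zeros as charges in equilibrium [Sze75, §6.7]. Steinerberger [Ste18] showed that a flow driven by Stieltjes' forces converges exponentially. Our flow is a different one, driven by the training loss. The integrations by parts below are modeled on the loop equations of random matrix theory [Joh98].

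## 2 Stagewise training of linear transformers

**Preliminaries.** A prompt contains examples $(x_i,y_i)_{i\le k}$ with $y_i=\langle w,x_i\rangle$. It also contains an independent query $x$, with $\mathbb E xx^\top=I$, whose label is set to zero. A linear attention layer with gain $a$ updates every token by
$$(x',y')\mapsto\Big(x',\;y'-\frac ak\sum_{i\le k}\langle x',x_i\rangle y_i\Big).$$
The prediction is the negative of the query's final label. Let $\Sigma=\frac1k\sum_i x_ix_i^\top$. A network with gains $a_1,\dots,a_n$ has error $\langle x,p(\Sigma)w\rangle$ and expected squared loss $\ell$, where
$$p(\lambda)=\prod_{j=1}^n(1-a_j\lambda),\qquad \ell=\int p^2\,d\nu .$$
Here $\nu$ is the expected spectral measure of $\Sigma$ at $w$.

**Assumption 2.1.** For some $\alpha>0$ and $\beta\ge\frac12$, the measure $\nu$ is the probability measure $B^{-1}\lambda^{\alpha-1}(1-\lambda)^{\beta-1}d\lambda$ on $[0,1]$.

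Pure power laws have $\beta=1$. The rescaled Marchenko–Pastur law of square Gaussian designs has $(\alpha,\beta)=(\frac12,\frac32)$.

Constants may depend on $\alpha$ and $\beta$. At depth $n$, we write $X\lesssim Y$ for $X\le(2n)^{c}\,Y$, where $c$ depends only on $\alpha$ and $\beta$. For a polynomial $q$, the norm $\|q\|$ is its maximum absolute value on $[0,1]$. Vectors carry the Euclidean norm and matrices the operator norm.

**Training and its cost.** We parametrize the gains by $a_j=\cosh^2u_j$. This is an exponential scale with a floor at the safe step size $1$, and it does not depend on $\alpha$, $\beta$ or the depth. All layers are trained together by
$$\dot u=-\nabla f(u),\qquad f=\tfrac14\log\ell. \tag{1}$$
This is gradient flow on $\ell$ with a learning rate inversely proportional to the loss. At any fixed depth $f$ is bounded below, so the flow exists for all time.

A run with depth $n(t)$ at time $t$ and final depth $L$ has *cost*
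$$C=L+\int n(t)\,dt .$$
For a discrete method, each gradient evaluation takes one unit of time.

**Stacking.** Fix constants $c_1,c_2$, and let $\sigma_n=(2n)^{-c_1}$ and $T_n=c_2\log(2n)$. Start with one layer and $u_1=1$. For $n=1,2,4,\dots,L$:

1. Train all $n$ layers for time $T_n$.
2. If $n<L$, append the copies $u_{n+j}=u_j+\xi_j$, where the $\xi_j$ are arbitrary subject to $\sigma_n^2\le|\xi_j|\le\sigma_n$.

Some perturbation is necessary, because the layers commute and exact twins would receive equal gradients forever. For large $c_1$, Gaussian noise with standard deviation $\sigma_n^{3/2}$ meets the condition at all stages with high probability.

**Polynomial estimates.** We use the following standard facts. For (b) and (c), see [Sze75, Ch. IV and Theorem 7.32.1].

**Fact 2.2.** Let $q$ be a polynomial of degree at most $n$.

**(a)** Markov's inequality states that $\|q'\|\le2n^2\|q\|$. It implies $\|q\|\lesssim\|q\|_{L^2(\mu)}$ for any fixed Beta weight $\mu$. If $q(r)=0$ with $r\in[0,1]$, then $\|q/(\lambda-r)\|\le\|q'\|$.

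**(b)** Let $p_n^*$ be the Jacobi polynomial of degree $n$ that is orthogonal for $\lambda\,d\nu$ and has $p_n^*(0)=1$. It has $n$ simple roots in $(0,1)$. It satisfies $\mathcal Jp_n^*=-n(n+\alpha+\beta)p_n^*$, where
$$\mathcal Jq=\lambda(1-\lambda)q''+\big((\alpha+1)(1-\lambda)-\beta\lambda\big)q'.$$
Moreover $\|p_n^*\|\lesssim1$, and $\|p_n^*\|=1$ if $\beta\le\alpha+1$.

**(c)** If $q(0)=1$, then $\int q^2d\nu=\ell_n^*+\int(q-p_n^*)^2d\nu$, where $\ell_n^*=\Theta(n^{-2\alpha})$.

Thus $\ell^*_n$ is the optimal loss at depth $n$, and every run of cost $C$ has loss $\Omega(C^{-2\alpha})$.

Write $r_j=1/a_j$ for the roots of $p$. Differentiating $p$ exactly $k\ge1$ times in $u_j$ multiplies it by $(a_j^{(k)}/a_j)\,\lambda/(\lambda-r_j)$, and $|a_j^{(k)}|\le2^ka_j$. By (a), every partial derivative of order $k$ therefore satisfies
$$\|\partial_u^kp\|\le(4n^2)^k\|p\|. \tag{2}$$

## 3 Accelerated scaling of deep linear transformers by stacking

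**Theorem 3.1.** *Let $c_1$ be large enough, and let $c_2$ be large enough given $c_1$. For every power of two $L$, stacking has cost $C=O(L\log L)$ and returns a network of depth $L$ with*
$$\ell\le(1+1/L)\,\ell_L^*=O\big((C/\log C)^{-2\alpha}\big).$$

Copying without retraining would not give this. If all $L$ gains are $O(1)$, then $p\ge\frac12$ on an interval $[0,\Omega(1/L)]$, so the loss is $\Omega(L^{-\alpha})$.

**The network as a system of particles.** Call $u$ *regular* if the numbers $|u_j|$ are distinct and nonzero. The loss is invariant under permutations and sign changes of the coordinates. Hence the hyperplanes $u_j=\pm u_k$ and $u_j=0$ are invariant under (1). By uniqueness of solutions, a regular trajectory stays regular.

Substitute $\lambda=1-z^2$ and let $P(z)=p(1-z^2)$. Place particles $z_l$ in $[-1,1]$, with exponents $e_l$, as follows.

- There are $2n$ *free* particles $z_{\pm j}=\pm\tanh u_j$, each with exponent $2$. They are the roots of $P$.
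- There are two endpoint particles $z_\oplus=1$ and $z_\ominus=-1$, each with exponent $\alpha+1$.
- If $\beta>\frac12$, there is a particle $z_0=0$ with exponent $2\beta-1$.

With $W(z)=(1-z^2)^{\alpha+1}|z|^{2\beta-1}$ and $K=\prod_{l\text{ free}}(1-z_l^2)^{-1}$, we have
$$F(z):=P(z)^2W(z)=K\prod_l|z-z_l|^{e_l}.$$
For a free particle $j$, define
$$A_j=K\prod_{l\ne j}|z_j-z_l|^{e_l},\qquad b_j=\sum_{l\ne j}\frac{e_l}{z_j-z_l},\qquad R_j=\frac{b_j}{A_j}.$$
The quantity $b_j$ is Stieltjes' force on the particle, and $-R_j$ is the residue of $1/F$ at $z_j$. The main step of the proof is that training acts linearly on these residues.

**Lemma 3.2 (Exact solution of the training dynamics).** *At every depth, along every regular trajectory of (1), every free particle satisfies*
$$R_j(t)=e^{-2\alpha t}R_j(0).$$

We first deduce the theorem, and then prove the lemma.

*Proof of Theorem 3.1.* We need to know that small residues imply near-optimality, and that copying produces residues of only polynomial size.

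**Claim 3.3.** *Every regular network of depth $n$ satisfies $\|p-p_n^*\|\lesssim\ell^{3/2}\max_j|R_j|$.*

*Proof.* We have $P'=-2zp'$ and $P''=4z^2p''-2p'$. Therefore
$$A_j=4z_j^2\,p'(r_j)^2\,W(z_j),\qquad b_j=\Big(\frac{P''}{P'}+\frac{W'}{W}\Big)(z_j)=-\frac{2\,\mathcal Jp(r_j)}{z_jr_j\,p'(r_j)}. \tag{3}$$
The polynomial $q=\mathcal Jp+n(n+\alpha+\beta)p$ has degree less than $n$. Interpolating it at the roots of $p$ gives
$$q=-\frac12\sum_{j=1}^nz_jr_jb_j\,\frac{p}{\lambda-r_j}.$$
Since $|b_j|\le4\|p'\|^2|R_j|$, Fact 2.2(a) yields
$$\|q\|\le2n\|p'\|^3\max_j|R_j|\lesssim\ell^{3/2}\max_j|R_j|.$$

In the orthogonal basis $p_0^*,\dots,p_n^*$, the map $p\mapsto q$ multiplies the $k$-th coefficient by $(n-k)(n+k+\alpha+\beta)$. This is at least $1$ for $k<n$. Hence $\|p-cp_n^*\|_{L^2(\lambda d\nu)}\le\|q\|$ for some scalar $c$, and so $\|p-cp_n^*\|\lesssim\|q\|$. Evaluating at $0$ gives $|1-c|\lesssim\|q\|$, and the claim follows. ∎

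**Claim 3.4.** *Let $c_1$ be large, and suppose that a network of depth $n$ has $\|p-p_n^*\|\le\sigma_n$. Then the doubled network is regular, has $\ell\lesssim1$, and has $\max_j|R_j|\lesssim\sigma_n^{-6}$. Its parameters are within distance $\lesssim\sigma_n$ of $(u^*,u^*)$, where $u^*$ is a minimizer at depth $n$.*

*Proof.* We first show that the roots of $p_n^*$ are well conditioned. Let $r$ be one of them, and put $q=p_n^*/(\lambda-r)$ and $d\mu=\lambda\,d\nu$. Orthogonality of $p_n^*$ to $q$ gives $\int\lambda q^2d\mu=r\int q^2d\mu$. By Fact 2.2(a), it follows that $r\gtrsim1$ and $1-r\gtrsim1$.

Orthogonality of $p_n^*$ to $(q-q(r))/(\lambda-r)$ gives $\int q^2d\mu=q(r)\int q\,d\mu$. By Cauchy–Schwarz,
$$|(p_n^*)'(r)|=|q(r)|\ge\|q\|_{L^2(\mu)}\gtrsim|q(0)|\ge1.$$
Since $\|(p_n^*)''\|\lesssim1$, the roots $r_j^*$ of $p_n^*$ are also separated by distances $\gtrsim1$.

For large $c_1$, these bounds force $p$ to change sign within distance $\lesssim\sigma_n$ of each $r_j^*$. This locates all its roots $r_j$. Let $\tilde p$ be the polynomial of the copied layers, with roots $\tilde r_j$. Since $|dr/du|=2r\sqrt{1-r}$, we have
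$$\sigma_n^2\lesssim|\tilde r_j-r_j|\lesssim\sigma_n .$$
This proves regularity and the last assertion. It also shows that all particles are separated by distances $\gtrsim\sigma_n^2$, so $|b_j|\lesssim\sigma_n^{-2}$.

Now consider the product $|(p_n^*)'(r_j^*)|=(r_j^*)^{-1}\prod_{k\ne j}|1-r_j^*/r_k^*|$. For large $c_1$, moving each root by $\lesssim\sigma_n$ changes it by a factor of at most $2$. At both $r_j$ and $\tilde r_j$, we conclude that
$$|(p\tilde p)'|\ge\tfrac14\,|(p_n^*)'(r_j^*)|^2\,|r_j-\tilde r_j|\gtrsim\sigma_n^2.$$
By (3), $A_j\gtrsim\sigma_n^4$, which gives the bound on $R_j$. Finally, (2) gives $\|\tilde p\|\le e^{4n^3\sigma_n}\|p\|\lesssim1$, so $\ell\lesssim1$. ∎

We now show by induction that the stage of depth $n$ ends with $\|p-p_n^*\|\le\sigma_n$. The loss does not increase during training. For $n=1$, the bound therefore follows from Lemma 3.2 and Claim 3.3 when $c_2$ is large. If it holds at depth $n$, then the lemma and both claims show that, at time $t$ of the next stage,
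$$\|p-p_{2n}^*\|\lesssim\sigma_n^{-6}e^{-2\alpha t}. \tag{4}$$
For large $c_2$, this makes $\|p-p_{2n}^*\|\le\sigma_{2n}/2$ for all $t\ge T_{2n}$.

By Fact 2.2(c), the final loss is at most $\ell_L^*+\sigma_L^2\le(1+1/L)\ell_L^*$. The cost is $L+\sum_{n=1,2,4,\dots,L}nT_n=O(L\log L)$. ∎

**Key ingredient: linear evolution of the residues.**

*Proof of Lemma 3.2.* The substitution $\lambda=1-z^2$ gives $B\ell=\int_{-1}^1F(z)(1-z^2)^{-2}dz$. Let $\mathbb E$ denote expectation under the even probability density $F(z)(1-z^2)^{-2}/(B\ell)$. Put
$$Y_l=\frac{1-z^2}{z-z_l},\qquad m=\mathbb E[1-z^2],\qquad \Gamma_{jk}=\mathbb E[Y_jY_k]=\frac1{B\ell}\int_{-1}^1\frac{F(z)\,dz}{(z-z_j)(z-z_k)}.$$
All these entries are finite, except possibly $\Gamma_{00}$, which this proof does not use. We derive three identities.

*Velocities.* Direct differentiation gives $\partial_{u_j}\log|P|=-(Y_j-Y_{-j})$. By symmetry $\mathbb EY_{-j}=-\mathbb EY_j$, so $\dot u_j=\mathbb EY_j$. Hence
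$$\dot z_l=(1-z_l^2)\,\mathbb EY_l=\mathbb E[(1-z^2)Y_l]+mz_l .$$
This also holds for the fixed particles, for which the middle expression vanishes. Since $(1-z^2)(Y_j-Y_k)=(z_j-z_k)Y_jY_k$, any two distinct particles satisfy
$$\dot z_j-\dot z_k=(z_j-z_k)(\Gamma_{jk}+m). \tag{5}$$

*Row sums.* If $e_j>1$, the function $F/(z-z_j)$ is absolutely continuous and vanishes at $\pm1$. Its derivative integrates to zero, which gives
$$\sum_le_l\Gamma_{jl}=\Gamma_{jj}. \tag{6}$$

*The normalization.* Let $Q=\sum_le_l$. By symmetry, $K=\prod_{l\text{ free}}(1-z_l)^{-2}$. By (5), $\Gamma_{\oplus l}+m=0$ for every fixed particle $l\ne\oplus$. Also $\Gamma_{\oplus\oplus}=\mathbb E(1+z)^2=2-m$. Using (5) and then (6),
$$\frac{\dot K}{K}=-\sum_{l\ne\oplus}e_l(\Gamma_{\oplus l}+m)=-(2-m+Qm)+2(\alpha+1)=2\alpha-(Q-1)m. \tag{7}$$

Now fix a free particle $j$. From (5)–(7) and $e_j=2$,
$$\frac{\dot A_j}{A_j}=\frac{\dot K}{K}+\sum_{l\ne j}e_l(\Gamma_{jl}+m)=2\alpha-(\Gamma_{jj}+m).$$
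The derivative of $F/(z-z_j)^2$ also integrates to zero. By partial fractions, this says that
$$\sum_{l\ne j}e_l\,\frac{\Gamma_{jj}-\Gamma_{jl}}{z_j-z_l}=0.$$
Consequently
$$\dot b_j=-\sum_{l\ne j}e_l\,\frac{\Gamma_{jl}+m}{z_j-z_l}=-(\Gamma_{jj}+m)\,b_j .$$
The term $\Gamma_{jj}+m$ cancels in the quotient $b_j/A_j$, leaving $\dot R_j=-2\alpha R_j$. ∎

## 4 Lower bounds for training without copying

**Setup.** We give the competing methods more freedom than stacking had. They may use any $C^1$ parametrization $a=\varphi(u)\ge0$ with $|\varphi'|\le2(1+\varphi)$. Examples are $\cosh^2u$, $e^u$, $u^2$ and softplus.

A *copy-free run* starts from the empty network. At times of its choice it inserts layers with gains in $[0,2]$. These are exactly the non-expansive layers, so they include zero and small random initialization, and inserting them does not raise the loss. Between insertions, the parameters follow any piecewise $C^1$ path. Discrete iterates are joined by line segments.

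We require only that the loss be at most $C$ whenever a layer is inserted. End-to-end training is the case in which all layers are inserted at time zero.

A run has *speed $(\theta,S)$* if, for every $t\ge1$, its path has length at most $St^{\theta/2}$ on each time interval of length at most $t$. The objective $f$ starts at $0$ and is always at least $-O(\log C)$. This gives the following examples.

- Gradient flow on $f$ or on $\ell$ has $\int\|\dot u\|^2dt=O(\log C)$. By Cauchy–Schwarz it has speed $(1,O(\sqrt{\log C}))$.
- Gradient descent with the usual guarantee $f(u^+)\le f(u)-\|u^+-u\|^2/(2\eta)$ has speed $(1,O(\sqrt{\eta\log C}))$.
- The momentum flow $\ddot u+c(t)\dot u+\nabla f=0$, with any $c(t)\ge0$ and new layers at rest, does not increase $f+\frac12\|\dot u\|^2$. It has speed $(2,O(\sqrt{\log C}))$.
- Any discrete method whose updates have norm at most $S$ has speed $(2,S)$.

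**Theorem 4.1.** *Let $\theta\in\{1,2\}$. Every copy-free run of speed $(\theta,S)$ and cost $C\ge2$ ends with*
$$\ell=\Omega\Big(\big[C^{\theta/(\theta+1)}(S^2+\log C)\log^2C\big]^{-2\alpha}\Big).$$
*For polylogarithmic $S$, this is $\tilde\Omega(C^{-\alpha})$ when $\theta=1$ and $\tilde\Omega(C^{-4\alpha/3})$ when $\theta=2$.*

The proof follows the growth of $p$ just outside the spectrum. For $y>0$, define
$$\Lambda(y)=\log p(-y)=\sum_j\log(1+a_jy),\qquad \gamma(y)=2\operatorname{arsinh}\sqrt y .$$
For $y\le1$ we have $\sqrt y\le\gamma(y)\le2\sqrt y$. Fresh layers and training both increase $\Lambda$ slowly, whereas copying doubles it. The next lemma lets us change the scale $y$ without losing a multiplicative constant.

**Lemma 4.2.** *If all gains are nonnegative, then $(\Lambda(y)-\log\|p\|)/\gamma(y)$ is nondecreasing in $y$ and is at most $\deg p$.*

*Proof of Theorem 4.1.* We may assume that the final loss is at most $C$ and that layers are inserted one at a time. Put $n_i=2^iC^{\theta/(\theta+1)}$. Phase $0$ is the part of the run with depth at most $n_0$. Phase $i\ge1$ is the part with depth in $(n_{i-1},n_i]$. There are $O(\log C)$ phases. By Fact 2.2(a), each ends with $0\le\log\|p\|\le H$, where $H=O(\log C)$.

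Phase $i\ge1$ lasts at most $t_i=C/n_{i-1}\ge1$. Set $y_0=1$ and $y_i=t_i^\theta/n_{i-1}$. Then $1=y_1\ge y_2\ge\cdots$, and
$$\frac1{\sqrt{y_i}}\le\frac{t_i^\theta}{\sqrt{y_i}}=\sqrt{C^\theta n_{i-1}^{1-\theta}}\le n_0. \tag{8}$$
Let $V_i$ be the value of $\Lambda(y_i)/\gamma(y_i)$ at the end of phase $i$. Lemma 4.2 gives $V_0\le n_0+H$. Together with (8), it also gives $\Lambda(y_i)/\gamma(y_i)\le V_{i-1}+Hn_0$ just before phase $i$.

**One phase.** During phase $i$, let $n$ be the current depth and put
$$\Psi=\Lambda(y_i)+y_i(3n_i-2n).$$
Insertions do not increase $\Psi$, and $\Lambda(y_i)+y_in\le\Psi\le\Lambda(y_i)+6t_i^\theta$. Each ratio in the next sum is at most $1$, and is also at most $y_i+\log(1+a_jy_i)$. Hence
$$\|\nabla\Psi\|^2\le4\sum_j\Big(\frac{y_i(1+a_j)}{1+a_jy_i}\Big)^2\le4\Psi .$$
So $\sqrt\Psi$ increases by at most the path length, which is at most $St_i^{\theta/2}$. Dividing by $\sqrt{\gamma(y_i)}$ and using (8),
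$$\sqrt{V_i}\le\sqrt{V_{i-1}}+\big(\sqrt H+\sqrt6+S\big)\sqrt{n_0}.$$

Summing over the phases, the last $V_i$ is $O(Mn_0)$, where $M=(S^2+\log C)\log^2C$. Put $y=n_0^{-2}$, which is at most every $y_i$ by (8). One more application of Lemma 4.2 shows that the final network has $\Lambda(y)=O(M)$.

**From $\Lambda$ to the loss.** We have $|p|\le e^{\Lambda(y)}$ on the complex disc of radius $y$. By Cauchy's estimate, the Taylor polynomial $q$ of $p$ of degree $k$ approximates $p$ on $[0,y/2]$ to within $e^{\Lambda(y)}2^{-k}$.

Let $\mu$ be the probability measure on $[0,y/2]$ with density proportional to $\lambda^{\alpha-1}$. Since $q(0)=1$, Fact 2.2(c) with $\beta=1$ gives, after rescaling, $\|q\|_{L^2(\mu)}=\Omega(k^{-\alpha})$. Taking $k$ to be a large multiple of $\lceil M\rceil$ yields $\|p\|_{L^2(\mu)}=\Omega(M^{-\alpha})$. Finally $\nu\ge\Omega(y^\alpha)\,\mu$, so $\ell=\Omega((n_0M)^{-2\alpha})$. ∎

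*Proof of Lemma 4.2.* Let $d=\deg p$ and
$$\Phi(\zeta)=\zeta^d\,p\Big(\frac12-\frac{\zeta+\zeta^{-1}}4\Big)\Big/\|p\|.$$
This polynomial has modulus at most $1$ on the unit circle. Its zeros in the open disc have the form $-s$ with $0<s<1$. At $\zeta=e^{-\gamma}$, where $\gamma=\gamma(y)$, the Poisson–Jensen formula gives
$$d\gamma-\Lambda(y)+\log\|p\|=\sum_s\log\frac{e^\gamma+s}{se^\gamma+1}+\frac1{2\pi}\int_0^{2\pi}\frac{\sinh\gamma}{\cosh\gamma-\cos\phi}\log\frac1{|\Phi(e^{i\phi})|}\,d\phi .$$
All terms on the right are nonnegative. It remains to check that each, divided by $\gamma$, is nonincreasing in $\gamma$.

A term of the sum vanishes at $\gamma=0$ and has the decreasing derivative $(1-s^2)/(1+s^2+2s\cosh\gamma)$, so it has this property. The kernel of the integral, divided by $\gamma$, equals
$$\frac{\tanh(\gamma/2)}{\gamma}\cdot\frac{\cosh\gamma+1}{\cosh\gamma-\cos\phi},$$
and both factors are nonincreasing. ∎

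Combined with the exact solution, the lower bound determines the cost of end-to-end training.

**Corollary 4.3.** *Run (1) at depth $L$ from independent $u_j$ that are uniform on $[0,\frac12]$. With probability $1-O(1/L)$, the cost of reaching loss $2\ell_L^*$ is $\tilde\Theta(L^2)$. Stacking is therefore cheaper by a factor $\tilde\Theta(L)$.*

*Proof.* The lower bound is Theorem 4.1. With the stated probability, all particles start at mutual distances $\Omega(L^{-3})$. Since $K\ge1$, this gives $\max_j|R_j(0)|\le L^{O(L)}$. Also $\ell(0)\le1$. By Lemma 3.2 and Claim 3.3, time $O(L\log L)$ suffices. ∎

## 5 Acceleration in discrete time

Flow time would understate the real cost if the stacking trajectory could only be followed with very small steps. We now rule this out. Throughout this section, assume that
$$\beta=\tfrac12\qquad\text{or}\qquad\tfrac32\le\beta\le\alpha+1 .$$
This covers every exponent $\alpha$, as well as the Marchenko–Pastur law.

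We train with the Adams–Bashforth method [HNW93, Ch. III], which is gradient descent with a fixed extrapolation of recent gradients. For order $N$, its weights are defined by $\sum_{i=0}^{N-1}\omega_iq(-i)=\int_0^1q$ for all polynomials $q$ of degree less than $N$. Fix a smooth warm-up function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The update is
$$u^{k+1}=u^k-h\sum_{i=0}^{N-1}\omega_i\,\chi\big((k-i)h\big)\,\nabla f(u^{k-i}), \tag{9}$$
where terms with $k-i<0$ are zero.

**Theorem 5.1.** *Let $c_1$ and then $c_2$ be large enough. For every $\delta>0$ there are $N$ and $h_0>0$ with the following property. Run stacking, training the stage of depth $n$ by $\lceil(T_n+1)/h\rceil$ steps of (9) with $h=h_0n^{-\delta/2}$. Then the final loss is at most $(1+1/L)\ell_L^*$, and the cost is $O_\delta(L^{1+\delta})$.*

**Lemma 5.2 (The trajectory is not stiff).** *Start (1) at a doubled network as in Claim 3.4. Then, at all times, $\|\nabla^2f(u(t))\|=O(1)$ and $\|u^{(k)}(t)\|=O_k(1)$ for every $k\ge1$. The constants do not depend on the depth.*

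*Proof of Theorem 5.1.* We maintain the same induction hypothesis as in Theorem 3.1. Consider a stage of depth $n$, and let $u(t)$ be the flow from its initial point. The bounds of Lemma 5.2 apply to it. For $n=1$ they hold because the trajectory stays in a fixed compact set.

The curve $U(s)=u(\int_{-\infty}^s\chi)$ satisfies $U'=-\chi\nabla f(U)$, and each of its derivatives is bounded independently of $n$. By Taylor's theorem, the points $U(kh)$ satisfy (9) with an error $O_N(h^{N+1})$ per step.

By (2) and $\ell\ge\ell_n^*$, the third derivatives of $f$ are $\lesssim1$ near the trajectory. So $\|\nabla^2f\|\le M=O(1)$ within a distance $\rho\gtrsim1$ of it. Neither $M$ nor $\rho$ depends on $N$.

Let $\varepsilon_k=\max_{l\le k}\|u^l-U(lh)\|$, and suppose that $\varepsilon_{k-1}\le\rho$. Sum the first $k$ error recursions. Since $\sum_i\omega_i=1$, each gradient error has total weight $h$, except for the last $N$ of them. Hence
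$$\varepsilon_k\le hM\sum_{l<k}\varepsilon_l+O_N(hM)\,\varepsilon_k+O_N(T_nh^N).$$
For small $h_0$ the middle term is at most $\varepsilon_k/2$. Grönwall's inequality then gives
$$\varepsilon_k\le O_N(T_nh^N)\,e^{2M(T_n+2)} .$$

The exponential is a power of $2n$ that does not depend on $N$. Choosing $N$ large and then $h_0$ small makes $\varepsilon_k$ less than any prescribed inverse power of $2n$. In particular the iterates stay within distance $\rho$. By (2), the final polynomial is within $\sigma_n/2$ of that of the flow. By (4), and its analogue for $n=1$, the flow's polynomial is within $\sigma_n/2$ of $p_n^*$. This completes the induction.

The cost is $\sum_{n=1,2,4,\dots,L}O_\delta(n^{1+\delta/2}\log 2n)=O_\delta(L^{1+\delta})$. ∎

**Key ingredient: a closed equation for the Gram matrix.**

*Proof of Lemma 5.2.* Every exponent now exceeds $1$, so $\Gamma$ is a finite positive semidefinite matrix and (6) holds in every row. Let $D$ be its diagonal part, with entries $d_j$. Let $E=\operatorname{diag}(e_l)$, and let $\circ$ denote the entrywise product.

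**Claim 5.3.** *Along a regular trajectory,*
$$\frac1\ell\frac d{dt}(\ell\Gamma)=2\alpha\Gamma+D\Gamma+\Gamma D-\Gamma\circ\Gamma-\Gamma E\Gamma. \tag{10}$$

*Proof.* Fix $j$ and $k$. In the integral defining $B\ell\Gamma_{jk}$, particle $l$ has exponent $e_l'=e_l-\delta_{lj}-\delta_{lk}$. Apart from the factor $K$, this integral depends only on the differences $z_l-z_j$. For $l\ne j$ we have $e_l'>0$, so we may differentiate under the integral sign, and there are no boundary terms. Differentiating in $z_l$ multiplies the integrand by $-e_l'/(z-z_l)$. Using (5) and
$$\frac{z_l-z_j}{(z-z_j)(z-z_l)}=\frac1{z-z_l}-\frac1{z-z_j},$$
we obtain
$$\frac1\ell\frac d{dt}(\ell\Gamma_{jk})=\frac{\dot K}K\,\Gamma_{jk}+\sum_le_l'(\Gamma_{jl}+m)(\Gamma_{jk}-\Gamma_{kl}).$$
The term $l=j$ is zero. By (6) and the definition of $e'_l$,
$$\sum_le_l'\Gamma_{jl}=\sum_le_l'\Gamma_{kl}=-\Gamma_{jk},\qquad\sum_le_l'=Q-2,$$
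$$\sum_le_l'\Gamma_{jl}\Gamma_{kl}=(\Gamma E\Gamma)_{jk}-(d_j+d_k)\Gamma_{jk}.$$
Substitute these and (7). The terms containing $m$ cancel, and (10) remains. ∎

Let $\Gamma^\circ$ be the block of $\Gamma$ that omits the two endpoints, and put $G=\ell\Gamma^\circ$. Let the current depth be $2n$.

**The initial value.** The minimizer $u^*$ at depth $n$ is stationary. There, (5) shows that all off-diagonal entries of $\Gamma$ equal $-m$, and (7) gives $m=2\alpha/(Q-1)$. By (6), the diagonal entries of $\Gamma^\circ$ are at most $2\alpha$. Bounding row sums gives $\|G\|=O(\ell_n^*)$ at $u^*$.

At $(u^*,u^*)$ the polynomial is $(p_n^*)^2$, and twin particles have the same $Y_l$. Since $\|p_n^*\|=1$, passing from $u^*$ to $(u^*,u^*)$ at most doubles $\|G\|$ and does not increase $\ell$.

Our starting point is within distance $\lesssim\sigma_n$ of $(u^*,u^*)$. We have $PY_{\pm j}=\lambda(z\pm z_j)\,a_j\prod_{k\ne j}(1-a_k\lambda)$, so the argument for (2) bounds these functions and their $u$-derivatives by $\lesssim1$ along the connecting segment. If $z_0$ is present, $Y_0$ is a fixed square-integrable function. Thus $\ell$ and $G$ change by $\lesssim\sigma_n$. For large $c_1$,
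$$\ell(0)+\|G(0)\|=O(\ell_{2n}^*). \tag{11}$$

**A maximum principle.** Let $v$ be a unit eigenvector of $\Gamma^\circ$ for its largest eigenvalue $s$. The exponents in this block are at least $2$, so $v^\top\Gamma E\Gamma v\ge2s^2$. Also $\sum_k(\Gamma^\circ_{jk})^2\le sd_j$. Using $|v_jv_k|\le(v_j^2+v_k^2)/2$, we get
$$v^\top(\Gamma\circ\Gamma)v\ge\sum_jv_j^2(2d_j^2-sd_j).$$
Hence (10) gives
$$\frac{v^\top\dot Gv}{\ell}\le2\alpha s-2s^2+\sum_jv_j^2(3sd_j-2d_j^2)\le2\alpha s-\frac78s^2 .$$
So $\|G\|$ decreases whenever $s>3\alpha$. As $\ell$ is nonincreasing, $\|G(t)\|\le\max\{\|G(0)\|,3\alpha\ell(0)\}$. By (11) and $\ell\ge\ell_{2n}^*$, we have $\|\Gamma^\circ\|=O(1)$. The two endpoint diagonal entries are at most $2$, so $\|\Gamma\|=O(1)$ at all times.

**Time derivatives.** Since $Y_\ominus-Y_\oplus=2$, we have $\dot u_j=\frac12(\Gamma_{j\ominus}-\Gamma_{j\oplus})$. Also $\dot\ell/\ell=-4\|\dot u\|^2$. Thus (10) is a closed polynomial differential equation for $\Gamma$. It is built from matrix products, entrywise products, diagonal parts and subcolumns. Each of these operations is bounded in operator norm independently of the dimension. Repeated differentiation gives $\|u^{(k)}\|=O_k(1)$.

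**The Hessian.** Put $Z_j=Y_j-Y_{-j}$. Differentiating $\ell$ twice and using $a_j''/a_j'=z_j+1/z_j$ gives
$$\nabla^2f=\mathbb E[ZZ^\top]-4\dot u\dot u^\top-\operatorname{diag}\Big(\tfrac12\mathbb EZ_j^2+(z_j+1/z_j)\,\dot u_j\Big).$$
Applying (5) to the pair $\pm j$ gives $\dot u_j/z_j=\Gamma_{j,-j}+m+z_j\dot u_j$. Every term is therefore $O(1)$. ∎

## 6 Conclusions and Future Work

In the model studied here, the acceleration proposed in [AAKZ24] holds for depth doubling with all layers trained, and it holds in total cost. It comes from the copying, since neither growth with fresh layers nor momentum attains the same exponent.

Three questions remain. First, Theorem 5.1 uses a multistep method, and we have not proved the same bound for plain gradient descent with a constant step size. Second, Theorem 4.1 gives no separation from optimizers that move every coordinate by a constant at each step, as Adam can. Third, the exact solution depends on scalar gains, Beta spectra and the $\cosh^2$ parametrization. Extending the upper bound to general power-law spectra, or to matrix-valued and softmax layers, will need an approximate form of Lemma 3.2.

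## References

[AAKZ24] N. Agarwal, P. Awasthi, S. Kale, E. Zhao. Stacking as accelerated gradient descent. arXiv:2403.04978, 2024.

[ACDS23] K. Ahn, X. Cheng, H. Daneshmand, S. Sra. Transformers learn to implement preconditioned gradient descent for in-context learning. NeurIPS, 2023.

[BLP25] B. Bordelon, M. Letey, C. Pehlevan. Theory of scaling laws for in-context regression: depth, width, context and time. arXiv:2510.01098, 2025.

[Bra87] H. Brakhage. On ill-posed problems and the method of conjugate gradients. In *Inverse and Ill-Posed Problems*, Academic Press, 1987.

[CVDW26] Z. Chen, A. Vegesna, S. Dahal, A. G. Wilson. How model growth, recursion, and boundary operators influence scaling exponents. arXiv:2609.19107, 2026.

[Du+24] W. Du et al. Stacking your transformers: a closer look at model growth for efficient LLM pre-training. arXiv:2405.15319, 2024.

[Gat+24] K. Gatmiry, N. Saunshi, S. Reddi, S. Jegelka, S. Kumar. Can looped transformers learn to implement multi-step gradient descent for in-context learning? ICML, 2024.

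[Gon+19] L. Gong et al. Efficient training of BERT by progressively stacking. ICML, 2019.

[HNW93] E. Hairer, S. Nørsett, G. Wanner. *Solving Ordinary Differential Equations I*. Springer, second edition, 1993.

[Joh98] K. Johansson. On fluctuations of eigenvalues of random Hermitian matrices. *Duke Math. J.* 91, 1998.

[PLLG26] Z. Peng, Y. Liu, Z. Liu, J. Gore. Emergent inverse-depth scaling from nonlinearity in attention. arXiv:2610.11063, 2026.

[Red+23] S. Reddi et al. Efficient training of language models using few-shot learning. ICML, 2023.

[Ste18] S. Steinerberger. Electrostatic interpretation of zeros of orthogonal polynomials. arXiv:1804.09697, 2018.

[Sze75] G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, fourth edition, 1975.

[TW20] S. Takabe, T. Wadayama. Theoretical interpretation of learned step size in deep-unfolded gradient descent. arXiv:2001.05142, 2020.

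[vO+23] J. von Oswald et al. Transformers learn in-context by gradient descent. ICML, 2023.
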